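# The Exact Worst-Case Cost of Threshold-Based Charging under Polynomial Waiting and Electricity Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well posted plug-in fees and energy prices can control a fast charging network in the model of Moradipari, Tucker and Alizadeh. Energy requests are continuously distributed, road travel times are constant, and wait times depend only on arrival rates. Distinct energy prices sort drivers by energy thresholds, while equal prices can leave the charging loads undetermined. We find the exact worst-case loss that results. 1) Suppose wait times and marginal electricity costs are polynomials with nonnegative coefficients and degrees at most $a$ and $b$. The supremum, over all networks, of the ratio between the worst equilibrium under the best prices and the social optimum is the root $R$ of $R^{-1/a}+R^{-1/b}=1$. It equals $2^d$ when $a=b=d$. 2) Without the polynomial assumption, for any target assignment and any $s\in(0,1)$, some prices have a unique equilibrium whose arrival rates and energy loads are at most $1/s$ and $1/(1-s)$ times their targets, up to an arbitrarily small error. This trade-off is tight. 3) The worst equilibrium under marginal-cost prices can be worse than the optimum by an unbounded factor.

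## I. Introduction

A fast charging station has two scarce resources. Its plugs are congested by the number of electric vehicles (EVs) that arrive, and its electricity bill grows with the energy they draw. A charging network operator (CNO) also has two instruments at each station, a plug-in fee and a price per unit of energy. One might expect these to suffice.

Moradipari, Tucker and Alizadeh [1] model this problem with a continuous distribution of energy requests. They show that users sort themselves by thresholds, with larger requests going to cheaper stations. Their Proposition 1 states that marginal-cost prices enforce the social optimum when wait times depend only on arrival rates. For networks with several equilibria, they raise the harder problem of choosing prices against the worst one.

That problem already arises in their main model. A sorted population generally cannot balance vehicles and energy at once, since stations that receive equally many vehicles then receive different amounts of energy. The optimum may therefore have to mix small and large requests. Users accept such mixing only between stations with exactly equal energy prices, and equal prices do not determine who goes where. The main contributions of this paper are as follows.

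- **A lower bound.** For polynomial costs with nonnegative coefficients, we construct networks in which every threshold pattern costs almost $R$ times the optimum (Theorem 1). Every posted tariff has an equilibrium this bad.
- **A matching upper bound.** For the same costs, every network has tariffs with a unique equilibrium whose cost ratio is at most $R+\eta$, for any $\eta>0$ (Theorem 3). With the cubic wait times used in [1] and quadratic electricity costs, $R\approx3.148$.
- **A tight guarantee on loads.** For general costs, posted prices can keep both loads of every station within twice their targets, up to an arbitrarily small error. We determine the whole trade-off between the two factors (Theorems 1 and 2).

The results concern prices that do not react to realized loads. Marginal-cost prices do make the optimum *one* of the equilibria, and our question is what the CNO can guarantee. The tight examples use highly skewed requests and unfavorable tie-breaking. Propositions 1 and 2 show that a loss remains when either feature is removed.

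*Related Works:* Marginal-cost tolls go back to [2], and optimal tolls for users with different values of time are given in [3], [4]. Marginal-cost results for EV networks appear in [5], and a recent one for multidimensional valuations appears in [6]. In [2]–[4] and [6], congestion depends on how many users choose a resource. Here the cost of a station also depends on which users choose it. In queueing theory, size-interval dispatching is known to be suboptimal for heterogeneous servers [7], for a different reason: service times enter the delay.

The closest mathematics comes from information design. Extreme mean-preserving contractions pool at most two signals on each interval [8], [9]. Chen, Lin, Tang and Tucker-Foltz [10] use this structure to show that interval partitions retain a tight $1/2$ of a sender's optimal payoff. Our Lemma 3 is a network analogue of that structure, and we share with [10] and [11] the plan of rounding an extreme point. The rounding in [10] preserves the better of two signals and gives up the other. That step is unavailable here, because every user must be served and overloads are costly. We know of no earlier bound on the loss studied in this paper.

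Section II gives the model, Section III the lower bounds, and Section IV the matching guarantees. Section V works through a small example. All proofs are in the Supplementary Material.

## II. System Model

### A. Network and EV Users

There are stations $j=1,\dots,m$ and finitely many origin-destination (o-d) pairs $k$. Pair $k$ has rate $q_k>0$, and its energy requests $\epsilon\ge0$ have a density $g_k$ with bounded support. A user is a pair $(k,\epsilon)$, and integrals over users are taken against $q_kg_k(\epsilon)\,d\epsilon$.

The shortest trip of pair $k$ through station $j$ takes time $t_{kj}\in[0,\infty]$, which is finite for at least one $j$. Time and money are measured in the same unit. We omit the time spent charging, which is the same at all stations.

A *pattern* $f$ measurably assigns to each user a probability vector $(f_j)$ supported on the stations with $t_{kj}<\infty$. Patterns that agree almost everywhere are identified. The arrival rates, energy loads and total travel time are

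$$\lambda_j=\int f_j,\qquad U_j=\int\epsilon f_j,\qquad \Theta=\sum_j\int t_{kj}f_j .$$

We call $z(f)=(\lambda,U)$ the *loads* of $f$. The set of attainable $(\Theta,\lambda,U)$ is convex, and it is compact because the set of patterns is weak-\* compact.

### B. Charging Stations

Station $j$ has a strictly increasing convex wait time $T_j(\lambda_j)$ and a strictly convex electricity cost $D_j(U_j)$. Both are nonnegative and continuously differentiable. With $A_j(\lambda)=\lambda T_j(\lambda)$, the social cost from [1] is

$$C(f)=\Theta+\sum_jA_j(\lambda_j)+\sum_jD_j(U_j).$$

Its minimum over all patterns is $C^*$.

For integers $a,b\ge1$, a network has *degree* $(a,b)$ if all $T_j$ and $D_j$ are polynomials with nonnegative coefficients, $\deg T_j\le a$ and $\deg D_j\le b+1$. We define $R=R(a,b)>1$ by

$$R^{-1/a}+R^{-1/b}=1. \tag{1}$$

### C. Tariffs and Equilibria

A *tariff* consists of plug-in fees $\tau_j$ and energy prices $v_j$. A pattern is an *equilibrium* if almost every user uses only stations that minimize $t_{kj}+T_j(\lambda_j)+\tau_j+v_j\epsilon$. The *marginal-cost tariff* at given loads, proposed in [1], is

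$$\tau_j=\lambda_jT_j'(\lambda_j),\qquad v_j=D_j'(U_j). \tag{2}$$

A *threshold pattern* orders the stations and, for each o-d pair, assigns consecutive intervals of requests to the stations in that order. Intervals may be empty. The next lemma is essentially from [1], restated to allow for equal prices.

**Lemma 1.** *Every tariff has an equilibrium that is a threshold pattern. If the energy prices are pairwise distinct, it is the only equilibrium.*

*Proof.* See Appendix A.

Let $C_{\rm thr}$ be the infimum of $C$ over threshold patterns, and let

$$C_{\rm price}=\inf_{\tau,v}\ \sup\{C(f): f\text{ is an equilibrium of }(\tau,v)\}.$$

Lemma 1 gives $C^*\le C_{\rm thr}\le C_{\rm price}$.

## III. Limits of Threshold Patterns

All examples have one o-d pair, one path per station and zero travel times. A small positive travel time changes the ratios by an arbitrarily small amount.

### A. The Worst-Case Network

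For $\delta\in(0,1)$, let the density $g_\delta$ spread mass $1-\delta$ uniformly on $[0,\delta]$ and mass $\delta$ uniformly on $(\delta,2/\delta-1]$. We call these requests *small* and *large*. The mean request is $1$. Small requests make up a share $1-\delta$ of the vehicles, and large requests carry at least a share $1-\delta$ of the energy.

Put $s=R^{-1/a}$, so that $s^{-a}=(1-s)^{-b}=R$. The network $\mathcal N(m,\delta)$ has rate $q=m$, density $g_\delta$, and $m\ge2$ identical stations with

$$T(\lambda)=\frac sa\,\lambda^a,\qquad D(U)=\frac{1-s}{b}\,U^{b+1}.$$

By Jensen's inequality it is optimal to split every user equally, which gives $\lambda_j=U_j=1$.

**Theorem 1.** *Let $\theta=(1-\delta)m/(m+1)$. Every threshold pattern in $\mathcal N(m,\delta)$ satisfies*

$$C\ge\theta^{1+\max(a,b)}R\,C^*\qquad\text{and}\qquad\frac1{\max_j\lambda_j}+\frac1{\max_jU_j}\le\frac1\theta .$$

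*If $\delta=1/m$, the marginal-cost tariff at the optimum has an equilibrium of cost $\Omega(m^b)\,C^*$, for fixed $a$ and $b$.*

*Proof.* See Appendix B.

Note that $\theta\to1$ as $m\to\infty$ and $\delta\to0$. Sorting makes some stations handle nearly all the vehicles and the others supply nearly all the energy. The social program in [1, Sec. V] ranges only over threshold patterns, so its value also exceeds $C^*$ by a factor of almost $R$ here, whichever station order is used.

The loss does not depend on exact symmetry. Both $C^*$ and $C_{\rm thr}$ are continuous in the cost coefficients, rates and finite travel times, so the gap survives small perturbations. Whenever there is a gap, two of the optimal prices $D_j'(U_j^*)$ must coincide. Otherwise the optimum, which is an equilibrium of (2), would be a threshold pattern by Lemma 1.

### B. Other Request Distributions and Tie-Breaking Rules

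Every request density produces a loss in a large enough network.

**Proposition 1.** *Fix a request density with bounded support and mean $1$, and an integer $d\ge1$. Take $q=m$ and $m$ identical stations with $T(\lambda)=\lambda^d$ and $D(U)=U^{d+1}$. Then*

$$\lim_{m\to\infty}\frac{C_{\rm thr}}{C^*}=\frac12\Big(\mathbb E\big[(1+\epsilon^{d+1})^{1/(d+1)}\big]\Big)^{d+1}>1.$$

*Proof.* See Appendix C.

For requests uniform on an interval starting at zero, as in the experiments of [1], the limit is about $1.09$ for $d=1$ and $1.48$ for $d=3$.

With identical stations, the CNO could post equal prices and hope that indifferent users choose at random. This fails when the stations differ.

**Proposition 2.** *For every integer $d\ge1$ and every $\eta>0$, there is a two-station network of degree $(d,d)$ with the following property. Under every tariff, every equilibrium in which indifferent users split in proportions independent of $\epsilon$ costs at least*

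$$\Big(\tfrac12(3/2)^d+\tfrac12(3/4)^d-\eta\Big)C^*.$$

*Proof.* See Appendix D.

## IV. Matching Guarantees for All Networks

With several o-d pairs, the CNO cannot choose each pair's thresholds separately, because all users see the same prices. We therefore work with the geometry of the loads.

### A. Extreme Loads Can Be Priced

Let $\phi$ be either the zero functional or a functional $\phi=\Theta+\mu\cdot\lambda+\nu\cdot U$ with $\mu,\nu\in\mathbb R^m$. Let $\mathcal F_\phi$ be the set of patterns that minimize $\phi$. In the first case this is every pattern. In the second it consists of the patterns that use only minimizers of $t_{kj}+\mu_j+\nu_j\epsilon$. The set $K_\phi=z(\mathcal F_\phi)$ is compact and convex.

**Lemma 2.** *For every extreme point $z$ of $K_\phi$, there is a sequence of nonnegative tariffs with pairwise distinct energy prices whose equilibria $f^n$ satisfy $z(f^n)\to z$ and $\phi(f^n)\to\min\phi$.*

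*Proof.* See Appendix E.

### B. Reduction to Pairs of Stations

Fix a target $z^*=(\lambda^*,U^*)\in K_\phi$ and $s\in(0,1)$. Call station $j$ *active* if $\lambda_j^*>0$, or equivalently $U_j^*>0$. For active stations put $N_j=\lambda_j^*/s$ and $M_j=U_j^*/(1-s)$. Define

$$K'=\Big\{z\in K_\phi:\ \frac{\lambda_j}{N_j}+\frac{U_j}{M_j}=1\text{ for active }j,\quad\lambda_j=0\text{ otherwise}\Big\}. \tag{3}$$

This set contains $z^*$. It replaces the two targets of each station by one equation, so that a station can trade vehicles for energy.

For a set $P$ of users, the vehicles and energy that one station can take from $P$ form the compact convex set

$$L_P=\Big\{\Big(\int_P\psi,\int_P\epsilon\psi\Big):0\le\psi\le1\Big\}\subset\mathbb R^2 .$$

**Lemma 3.** *Let $\bar z$ be an extreme point of $K'$. There are a pattern $\bar f\in\mathcal F_\phi$ with loads $\bar z$ and disjoint pairs of active stations such that:*

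1. *Each pair has a pool $P$ of users, of positive measure, who use both stations of the pair and no other. Every user outside the pools uses a single station.*
2. *If every pool is redivided between its two stations so that the first station's share lies on the boundary of $L_P$, the resulting loads are an extreme point of $K_\phi$.*

*Proof.* See Appendix F.

Consider one pair, labeled $\{1,2\}$. Let $n_j>0$ and $e_j>0$ be the vehicles and energy that station $j$ takes from the pool under $\bar f$. Put $X_j=\bar\lambda_j/N_j$ and $Y_j=\bar U_j/M_j$. Then

$$X_j+Y_j=1,\qquad n_j\le N_jX_j,\qquad e_j\le M_jY_j. \tag{4}$$

The set $L_P$ lies in the rectangle $Q=[0,n_1+n_2]\times[0,e_1+e_2]$. To every $(x,y)\in Q$, attainable or not, we attach the nonnegative loads

$$\begin{aligned}\lambda_1&=\bar\lambda_1+(x-n_1),&\lambda_2&=\bar\lambda_2-(x-n_1),\\ U_1&=\bar U_1+(y-e_1),&U_2&=\bar U_2-(y-e_1).\end{aligned} \tag{5}$$

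Call $(x,y)$ *safe* if $\lambda_j\le N_j$ and $U_j\le M_j$ for $j=1,2$. The current point $(n_1,e_1)$ is safe. Moving all of the pool's vehicles, or all of its energy, to one station gives four boundary points of $Q$:

$$V_1=(n_1+n_2,e_1),\quad V_2=(0,e_1),\quad E_1=(n_1,e_1+e_2),\quad E_2=(n_1,0).$$

**Lemma 4.** *At least one of $V_1,V_2,E_1,E_2$ is safe.*

*Proof.* See Appendix G.

### C. Guarantees on Loads and Social Cost

**Theorem 2.** *In any network of Section II, let $(\lambda^*,U^*)$ be the loads of any pattern. For every $s\in(0,1)$ and $\eta>0$, some nonnegative tariff has a unique equilibrium, and this equilibrium satisfies*

$$\lambda_j\le\frac{\lambda_j^*}{s}+\eta,\qquad U_j\le\frac{U_j^*}{1-s}+\eta\qquad\text{for all }j.$$

*Proof.* See Appendix H.

Theorem 2 concerns loads only and does not bound travel time. By Theorem 1, it fails for every pair of factors $c_1,c_2$ with $1/c_1+1/c_2>1$. The next theorem controls the full social cost, including travel.

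**Theorem 3.** *In every network of degree $(a,b)$ and for every $\eta>0$, some nonnegative tariff has a unique equilibrium, and this equilibrium costs at most $(R+\eta)C^*$. Consequently, over networks of degree $(a,b)$,*

$$\sup\frac{C_{\rm price}}{C^*}=\sup\frac{C_{\rm thr}}{C^*}=R(a,b).$$

*Proof.* See Appendix I.

Thus no road network, set of o-d pairs or choice of request densities is worse than the identical parallel stations of Theorem 1.

## V. Numerical Example

Take two stations with $T(\lambda)=\lambda$ and $D(U)=U^2$, rate $q=2$, and requests uniform on $[0,2]$. Equal splitting gives $C^*=4$. A threshold at $\pi$ gives loads $(\pi,\pi^2/2)$ to the station that serves the lower interval. The total cost is then $8-4\pi+\pi^4/2$, which is smallest at $\pi=2^{1/3}$.

| Pattern | Threshold | Cost |
|---|---|---|
| Social optimum | none | $4$ |
| Best threshold pattern | $2^{1/3}$ | $\approx4.22$ |
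| Threshold equilibrium when (2) is evaluated at the optimum | $1$ | $4.5$ |
| Unique equilibrium when (2) is evaluated at the best threshold pattern | $\approx0.892$ | $\approx4.75$ |

At the optimum, (2) gives $\tau=(1,1)$ and $v=(2,2)$. Every pattern with $\lambda=(1,1)$ is then an equilibrium.

At the best threshold pattern, with station 1 serving the lower interval, (2) gives $\tau\approx(1.26,0.74)$ and $v\approx(1.59,2.41)$. Energy is now cheaper at the station meant for small requests, so users sort in the opposite order. Hence the tariff of [1, Prop. 1] need not enforce the optimum, whether the optimum is taken over all patterns or over threshold patterns.

## VI. Conclusion

Posted fees and energy prices cannot always guarantee the social optimum, even when wait times depend only on arrival rates. For networks of degree $(a,b)$, the best possible guarantee is the root of $R^{-1/a}+R^{-1/b}=1$. For general costs, the achievable overload factors are governed by $1/c_1+1/c_2=1$. Our upper bounds are existence results, and the tariffs they produce may separate stations by very small price differences. Efficient computation and the effect of a minimum price increment remain open.

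## References

[1] A. Moradipari, N. Tucker and M. Alizadeh, "Mobility-aware electric vehicle fast charging load models with geographical price variations," arXiv:1811.08582.

[2] M. Beckmann, C. B. McGuire and C. B. Winsten, *Studies in the Economics of Transportation*. Yale Univ. Press, 1956.

[3] R. Cole, Y. Dodis and T. Roughgarden, "Pricing network edges for heterogeneous selfish users," in *Proc. STOC*, 2003.

[4] L. Fleischer, K. Jain and M. Mahdian, "Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games," in *Proc. FOCS*, 2004.

[5] M. Alizadeh et al., "Optimal pricing to manage electric vehicles in coupled power and transportation networks," arXiv:1511.03611.

[6] P.-Y. Su, N. Mehr and S. Sastry, "Congestion games with heterogeneous valuations: An optimal transport approach," arXiv:2607.03625.

[7] H. Feng, V. Misra and D. Rubenstein, "Optimal state-free, size-aware dispatching for heterogeneous M/G/-type systems," *Performance Evaluation*, vol. 62, 2005.

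[8] A. Kleiner, B. Moldovanu and P. Strack, "Extreme points and majorization: Economic applications," *Econometrica*, vol. 89, 2021.

[9] I. Arieli, Y. Babichenko, R. Smorodinsky and T. Yamashita, "Optimal persuasion via bi-pooling," *Theoretical Economics*, vol. 18, pp. 15–36, 2023.

[10] Y. Chen, T. Lin, W. Tang and J. Tucker-Foltz, "Explainable information design," arXiv:2508.14196.

[11] J. K. Lenstra, D. B. Shmoys and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Mathematical Programming*, vol. 46, 1990.

[12] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

## Supplementary Material

### A. Proof of Lemma 1

A pattern $f$ is an equilibrium exactly when it minimizes the linear functional

$$f'\mapsto\Theta(f')+\sum_j\big(T_j(\lambda_j(f))+\tau_j\big)\lambda_j(f')+v\cdot U(f'). \tag{6}$$

This is the first-order condition for minimizing $\Theta+\sum_j\int_0^{\lambda_j}T_j+\tau\cdot\lambda+v\cdot U$. An equilibrium therefore exists by compactness.

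Take any equilibrium and order the stations by nonincreasing $v_j$. Within each o-d pair, keep the mass sent to each station but reassign the requests in increasing order. This preserves $\Theta$ and $\lambda$, and by the rearrangement inequality it does not increase $v\cdot U$. The new pattern still minimizes (6), so it is a threshold equilibrium.

For two equilibria $f$ and $f'$, adding their optimality conditions gives

$$\sum_j\big(T_j(\lambda_j)-T_j(\lambda_j')\big)(\lambda_j-\lambda_j')\le0.$$

Hence $\lambda=\lambda'$, and users face the same costs in both. If the $v_j$ are distinct, these costs are affine in $\epsilon$ with distinct slopes. Almost every user then has a unique best station, so $f=f'$. ∎

### B. Proof of Theorem 1

We have $C^*=mc$, where $c=s/a+(1-s)/b$. In a threshold pattern, let $i$ stations serve a positive mass of small requests and $i'$ stations a positive mass of large ones. At most one station does both, so $i+i'\le m+1$. Put $\sigma=i/(m+1)\in(0,1)$, so that $i'\le(1-\sigma)(m+1)$.

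The first group receives at least $(1-\delta)m=\theta(m+1)$ vehicles, and the second supplies at least $\theta(m+1)$ units of energy. Thus $\max_j\lambda_j\ge\theta/\sigma$ and $\max_jU_j\ge\theta/(1-\sigma)$, which proves the load inequality.

Jensen's inequality within each group gives

$$C\ge(m+1)\,\theta^{1+\max(a,b)}\Big[\frac sa\,\sigma^{-a}+\frac{1-s}b\,(1-\sigma)^{-b}\Big].$$

The bracket is convex in $\sigma$, and its derivative at $\sigma=s$ is $-s^{-a}+(1-s)^{-b}=0$. Its minimum is therefore $Rc$, which proves the cost inequality.

At the optimum, the tariff (2) is the same at all stations. Every pattern with all $\lambda_j=1$ is then an equilibrium. If $\delta=1/m$, one such pattern sends all large requests to a single station. It costs at least $\frac{1-s}{b}(m-1)^{b+1}=\Omega(m^b)\,C^*$. ∎

### C. Proof of Proposition 1

Let $p=d+1$ and let $G^{-1}$ be the quantile function of the requests. The Lorenz curve $\gamma(u)=\big(u,\int_0^uG^{-1}\big)$ is Lipschitz on $[0,1]$. Its length in the $\ell_p$ norm is $\Lambda=\mathbb E[(1+\epsilon^p)^{1/p}]$.

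A threshold pattern corresponds to quantiles $0=u_0\le\dots\le u_m=1$ and costs

$$C=m^p\sum_j\|\gamma(u_j)-\gamma(u_{j-1})\|_p^p .$$

Cutting $\gamma$ into arcs of equal length gives $C\le m\Lambda^p$. Conversely, any threshold pattern with $C\le m\Lambda^p$ has $(u_j-u_{j-1})^p\le m^{1-p}\Lambda^p$ for all $j$. The mesh tends to zero, so the inscribed polygon has length $\Lambda-o(1)$. Jensen's inequality then gives $C\ge m(\Lambda-o(1))^p$.

Since $C^*=2m$, the limit is $\Lambda^p/2$. It exceeds $1$ because $(1+\epsilon^p)^{1/p}$ is strictly convex and $\epsilon$ is nonconstant with mean $1$. ∎

### D. Proof of Proposition 2

Take $q=1$, density $g_\delta$, and

$$T_1=(3\lambda/2)^d,\quad T_2=(3\lambda)^d,\quad D_1=3^dU^{d+1},\quad D_2=(3/2)^dU^{d+1}.$$

By Jensen's inequality, the total waiting cost and the total electricity cost are each at least $1$ in every pattern. Sending $2/3$ of each small request type and $1/3$ of each large one to station 1 shows that $C^*\to2$ as $\delta\to0$.

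If $v_1=v_2$, all users rank the stations alike. By hypothesis, the equilibrium then sends a constant fraction $x$ of every type to station 1. Its cost is

$$\big(x^{d+1}+(1-x)^{d+1}\big)\big((3/2)^d+3^d\big)\ge(3/4)^d+(3/2)^d .$$

If $v_1\ne v_2$, the equilibrium is a threshold pattern. One station then serves all small requests or all large requests, so the cost is at least $(1-\delta)^{d+1}(3/2)^d+1$. For small $\delta$ this also exceeds $(3/4)^d+(3/2)^d$. ∎

### E. Proof of Lemma 2

By Straszewicz's theorem [12, Thm. 18.6], every extreme point of a compact convex set in Euclidean space is a limit of exposed points. By a diagonal argument, we may therefore assume that $z$ is the unique minimizer over $K_\phi$ of a linear function $h$.

For $\zeta>0$, let $f^\zeta$ minimize over all patterns the functional

$$\phi(f)+\zeta h(z(f))+\zeta^2\Big(\Theta(f)+\sum_j j\,U_j(f)\Big). \tag{7}$$

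Comparison with a pattern in $\mathcal F_\phi$ that has loads $z$ gives

$$\phi(f^\zeta)-\min\phi+\zeta\big(h(z(f^\zeta))-h(z)\big)\le O(\zeta^2).$$

Hence $\phi(f^\zeta)\to\min\phi$ and $h(z(f^\zeta))\le h(z)+O(\zeta)$ as $\zeta\to0$. By compactness, every limit point of $z(f^\zeta)$ lies in $K_\phi$ and minimizes $h$ there. Thus $z(f^\zeta)\to z$.

The coefficient of $\Theta$ in (7) is positive. Dividing by it puts (7) in the form $\Theta+\mu'\cdot\lambda+v\cdot U$. The $v_j$ are pairwise distinct for all small $\zeta$, because before the division their differences are nonzero polynomials in $\zeta$.

Set $\tau_j=\mu_j'-T_j(\lambda_j(f^\zeta))$. By (6), $f^\zeta$ is an equilibrium of $(\tau,v)$, and by Lemma 1 it is the only one. Adding one constant to all fees and another to all energy prices makes the tariff nonnegative and changes no user's choice. ∎

### F. Proof of Lemma 3

Among the patterns in $\mathcal F_\phi$ with loads $\bar z$, choose $\bar f$ to maximize the sum of the measures of the sets $\{f_j>0\}$. The maximum is attained by $\sum_{n\ge1}2^{-n}f^n$ for any maximizing sequence $(f^n)$.

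Call a pattern $f$ *subordinate* if $f_j=0$ almost everywhere on $\{\bar f_j=0\}$, for every $j$. Subordinate patterns belong to $\mathcal F_\phi$. Let $F$ be the face of $K_\phi$ that has $\bar z$ in its relative interior. This face exists and is closed [12, §18].

*Step 1: $F$ is the set of loads of subordinate patterns.* Let $f\in\mathcal F_\phi$ have loads in $F$. Since $\bar z$ is relatively interior to $F$, some pattern in $\mathcal F_\phi$ with loads $\bar z$ is a mixture that gives $f$ positive weight. Average this mixture with $\bar f$. The maximality of $\bar f$ then shows that $f$ is subordinate.

Conversely, let $f$ be subordinate. Let $f^n$ equal $f$ on the users for whom all positive coordinates of $\bar f$ are at least $1/n$, and let it equal $\bar f$ elsewhere. Then $\bar f-(f^n-\bar f)/n$ is a subordinate pattern, and $\bar f$ is a proper convex combination of it and $f^n$. Since $F$ is a face, $z(f^n)\in F$. Letting $n\to\infty$ gives $z(f)\in F$.

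*Step 2: stations share users only in disjoint pairs.* Link stations $i\ne j$ if $\bar f_i\bar f_j>0$ on a set of positive measure. Linked stations are active. On any subset $B$ of that set, we may move the share of station $i$ to station $j$ and remain subordinate. The transferred vectors $\big(\int_B\bar f_i,\int_B\epsilon\bar f_i\big)$ span $\mathbb R^2$, because requests have densities. So the direction space of $F$ contains every transfer of vehicles and energy between $i$ and $j$.

A connected component of $r$ linked stations therefore contributes a space of directions of dimension $2(r-1)$, supported on those stations. If $r\ge3$, then $2(r-1)>r$, so some nonzero direction $w$ in this space preserves their $r$ equations in (3). Small multiples of $w$ can then be added to and subtracted from $\bar z$ within $K'$, which contradicts extremality. Hence every component has at most two stations. This proves statement 1.

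*Step 3: extreme points of $F$.* The subordinate patterns are exactly the redivisions of the pools. Since the pairs are disjoint, $F$ is affinely isomorphic to the product of the sets $L_P$.

For $(c,c')\ne0$, the function $c+c'\epsilon$ vanishes only on a null set. Hence $\int_P(c+c'\epsilon)\psi$ has a unique maximizer over $0\le\psi\le1$. Every supporting line of $L_P$ thus touches it in one point, so every boundary point of $L_P$ is extreme. A product of such points is extreme in $F$, and therefore in $K_\phi$. This proves statement 2. ∎

### G. Proof of Lemma 4

By (4) and (5), the points $V_1,V_2,E_1,E_2$ are unsafe exactly when, respectively,

$$n_2>N_1Y_1,\qquad n_1>N_2Y_2,\qquad e_2>M_1X_1,\qquad e_1>M_2X_2. \tag{8}$$

Multiplying the first two inequalities and using (4) gives $X_1X_2>Y_1Y_2$. The last two give $Y_1Y_2>X_1X_2$. So all four cannot hold. ∎

### H. Proof of Theorem 2

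Take $\phi=0$ and apply Lemma 3 to any extreme point of $K'$. Inactive stations have zero loads. Unpaired active stations have $\lambda_j\le N_j$ and $U_j\le M_j$ by (3).

For each pair, join $(n_1,e_1)$ to the safe point given by Lemma 4. The whole segment is safe. It starts in $L_P$ and ends on the boundary of $Q\supseteq L_P$, so it meets the boundary of $L_P$. Redivide the pool at such a meeting point.

By Lemma 3, the result is an extreme point of $K_\phi$. It satisfies $\lambda_j\le\lambda_j^*/s$ and $U_j\le U_j^*/(1-s)$ for all $j$. Lemmas 1 and 2 finish the proof. ∎

### I. Proof of Theorem 3

Let $s=R^{-1/a}$ and $\kappa=1-R/(a+1)$. We first record two facts about these constants.

**Lemma 5.** *If $b\ge2$, then $\kappa\le0$. If $b=1$, then $4\kappa\le R-1$.*

*Proof.* Suppose $b\ge2$ and $R<a+1$. Using $\ln x\le(x-1)/\sqrt x$ for $x\ge1$, we get

$$1-R^{-1/a}\le\frac{\ln R}{a}<\frac{\ln(a+1)}a\le\frac1{\sqrt{a+1}}<R^{-1/2}\le R^{-1/b},$$

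which contradicts (1).

Now let $b=1$ and $w=R-1$. Equation (1) gives $1+w=(1+1/w)^a\ge1+a/w$, so $a\le w^2$. Therefore

$$\kappa\le1-\frac{w+1}{w^2+1}=\frac{w(w-1)}{w^2+1}\le\frac w4 .\qquad∎$$

*Step 1: an affine budget.* Let $f^*$ be optimal, with loads $z^*$. Put $\mu_j=A_j'(\lambda_j^*)$, $\nu_j=D_j'(U_j^*)$ and $\phi=\Theta+\mu\cdot\lambda+\nu\cdot U$. First-order optimality gives $f^*\in\mathcal F_\phi$. On $\mathcal F_\phi$, the travel time $\Theta=\min\phi-\mu\cdot\lambda-\nu\cdot U$ is an affine function of the loads. We may therefore write $\Theta(z)$ and $C(z)$ for $z\in K_\phi$.

Let $\alpha_j=R\mu_j/(a+1)$ and $\beta_j=R\nu_j/(b+1)$, which are nonnegative. With sums over active stations, define

$$\hat C(z)=\Theta(z)+\sum_j\Big[\alpha_jN_j\Big(\frac{\lambda_j}{N_j}\Big)^{a+1}+\beta_jM_j\Big(\frac{U_j}{M_j}\Big)^{b+1}\Big],$$

$$\ell(z)=R\,\Theta(z)+\sum_j(\alpha_j\lambda_j+\beta_jU_j).$$

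Since $s^a=(1-s)^b=1/R$, we have $\ell(z^*)=R\,\hat C(z^*)$. Also $\hat C(z^*)\le C^*$, because $\lambda A_j'\le(a+1)A_j$ and $UD_j'\le(b+1)D_j$.

For $x\ge0$, the quantity $(x^i-1)/i=\int_1^xu^{i-1}du$ is nondecreasing in $i\ge1$. Applying this to each monomial of $A_j$ gives

$$A_j(x\lambda_j^*)-A_j(\lambda_j^*)\le\mu_j\lambda_j^*\,\frac{x^{a+1}-1}{a+1}.$$

The analogous bound holds for $D_j$. Summing them gives $C(z)-C^*\le\hat C(z)-\hat C(z^*)$ whenever $z$ vanishes at the inactive stations. For such $z$,

$$\hat C(z)\le\ell(z^*)\quad\Longrightarrow\quad C(z)\le C^*+(R-1)\hat C(z^*)\le R\,C^*. \tag{9}$$

*Step 2: splitting the budget among pairs.* Choose an extreme point $\bar z$ of $K'$ that minimizes $\ell$ over $K'$, so that $\ell(\bar z)\le\ell(z^*)$. Apply Lemma 3 to $\bar z$.

For a pair $\{1,2\}$, almost every user in the pool satisfies

$$t_{k1}+\mu_1+\nu_1\epsilon=t_{k2}+\mu_2+\nu_2\epsilon .$$

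The pool has positive measure, so $\nu_1=\nu_2$. Write $\beta=\beta_1=\beta_2$, and label the stations so that $\Delta=\mu_2-\mu_1\ge0$. Then $t_{k1}=t_{k2}+\Delta$ throughout the pool. The pool's travel time under $\bar f$ is therefore at least $\Delta n_1$, and redividing it at $(x,y)$ adds $\Delta(x-n_1)$.

Using the loads (5), define a convex function $H(x,y)=H_v(x)+H_e(y)$ on $Q$ by

$$H_v(x)=\Delta(x-n_1)-(R-1)\Delta n_1+\sum_{j=1,2}\alpha_j\Big[N_j\Big(\frac{\lambda_j}{N_j}\Big)^{a+1}-\bar\lambda_j\Big],$$

$$H_e(y)=\beta\sum_{j=1,2}\Big[M_j\Big(\frac{U_j}{M_j}\Big)^{b+1}-\bar U_j\Big].$$

We have $\Theta(\bar z)\ge\sum_{\rm pairs}\Delta n_1$. Unpaired active stations have $\bar\lambda_j\le N_j$ and $\bar U_j\le M_j$, so their terms in $\hat C$ are at most their terms in $\ell$. Hence any redivision of the pools gives loads $z$ with

$$\hat C(z)-\ell(\bar z)\le\sum_{\rm pairs}H(x,y). \tag{10}$$

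Both load totals of a pair are conserved, and $\alpha_2-\alpha_1=R\Delta/(a+1)$. Therefore

$$\begin{aligned}H_v(x)&\le\Delta\big[\kappa(x-n_1)-(R-1)n_1\big]&&\text{if }\lambda_1\le N_1,\ \lambda_2\le N_2,\\ H_e(y)&\le0&&\text{if }U_1\le M_1,\ U_2\le M_2.\end{aligned} \tag{11}$$

In particular, $H(n_1,e_1)\le0$.

*Step 3: $H\le0$ at some boundary point of $Q$.* If $E_1$ or $E_2$ is safe, this follows from (11). It also follows if $V_2$ is safe, since $\kappa+R-1=Ra/(a+1)>0$. Otherwise $V_1$ is safe by Lemma 4, and $H(V_1)\le0$ unless $\kappa n_2>(R-1)n_1$.

It remains to treat the case in which only $V_1$ is safe and $\kappa n_2>(R-1)n_1$. Here $\kappa>0$, so Lemma 5 gives $b=1$ and

$$\rho:=\frac{n_1}{n_2}<\frac{\kappa}{R-1}\le\frac14 .$$

Since $V_2$ and $E_2$ are unsafe, (4) and (8) give

$$\frac{Y_2}{X_2}<\rho,\qquad M_1\ge e_1>M_2X_2. \tag{12}$$

In particular, $Y_2<1/2$. Writing $W_j=U_j/M_j$ and using conservation of energy, we have

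$$H_e=\beta\sum_{j=1,2}M_jW_j(W_j-1).$$

We compare two boundary points of $Q$.

The first is $x=n_1+n_2$, $y=e_1-M_2(\tfrac12-Y_2)$. By (12), $0<y<e_1$. At this point $W_2=1/2$ and $0\le W_1\le1$. Its arrival rates are those of the safe point $V_1$, so (11) gives

$$H(x,y)\le\kappa\Delta n_2-\tfrac14\beta M_2. \tag{13}$$

The second is $E_1$. There $0\le W_2\le1$, and by (4) and (12),

$$W_1-1\le\frac{e_2}{M_1}\le\frac{Y_2}{X_2},\qquad\text{so}\qquad W_1\le\frac1{X_2}.$$

Thus $M_1W_1(W_1-1)\le e_2/X_2\le M_2Y_2/X_2\le\rho M_2$. Using (11) and Lemma 5,

$$H(E_1)\le\rho\beta M_2-(R-1)\Delta n_1\le-4\rho\Big(\kappa\Delta n_2-\tfrac14\beta M_2\Big). \tag{14}$$

The right-hand sides of (13) and (14) cannot both be positive. This completes Step 3.

*Step 4: the tariff.* For each pair, convexity gives $H\le0$ on the segment from $(n_1,e_1)$ to the boundary point found in Step 3. This segment meets the boundary of $L_P$. Redivide the pool there.

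By Lemma 3, the resulting loads $z$ are an extreme point of $K_\phi$, and they vanish at the inactive stations. By (10), $\hat C(z)\le\ell(\bar z)\le\ell(z^*)$. By (9), $C(z)\le R\,C^*$.

Lemma 2 provides nonnegative tariffs with unique equilibria $f^n$ such that $z(f^n)\to z$ and $\phi(f^n)\to\min\phi$. Then $\Theta(f^n)\to\Theta(z)$, and so $C(f^n)\to C(z)$. Since $C^*>0$, this proves the first claim and gives $C_{\rm price}\le R\,C^*$. Theorem 1 and the inequality $C_{\rm thr}\le C_{\rm price}$ show that both suprema equal $R$. ∎
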